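\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\Roracle}{R(\mathrm{oracle})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf Optimal oracle inequalities for linear ill-posed problems\\ with arbitrary dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse estimation in a Gaussian linear inverse problem with a known, possibly overcomplete, dictionary. In the oracle inequalities of Abramovich, De Canditiis \& Pensky (2018), the cost of an atom is the variance of its empirical coefficient divided by the minimal sparse eigenvalue $\nu^2$ of the dictionary, which has to be positive. We show that this cost can be lowered to the mean of the upper $\nu^2$-fraction of the spectral distribution of the atom. The new quantity is never larger, can be smaller by any power of the dictionary size, and is finite even for $\nu=0$. It yields oracle inequalities for model selection and sharp ones for Q-aggregation, in probability and in expectation, with no conditions on the dictionary. For any prescribed spectral distributions, the remainder in probability is the smallest possible additive one up to an absolute constant. As an application, we obtain an adaptive minimax estimator for deconvolution with a dictionary of splines and sinusoids.
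\end{abstract}

\noindent{\em AMS Subject Classification}: Primary: 62G05. Secondary: 62C20.

\section{Introduction}\label{sec:intro}

In tomography, deblurring and many other applications, one observes a noisy linear image
$$
y=Af+\sigma\varepsilon
$$
of an unknown object $f$. When the problem is ill-posed, inversion of $A$ amplifies the noise, and does so by very different amounts in different directions. Cavalier (2011) surveys the statistical theory.

Classical estimators expand $f$ in an orthonormal basis, such as the singular vectors of $A$ (Cavalier {\em et al.}, 2002) or wavelets (Donoho, 1995), and shrink the empirical coefficients. An overcomplete dictionary $\phi_1,\ldots,\phi_p$ provides sparse representations for many more objects. Its empirical coefficients are $\langle y,\psi_j\rangle$, where $A^T\psi_j=\phi_j$, and they have variances $\sigma^2\|\psi_j\|^2$. One then looks for an estimator whose error exceeds the approximation error of each model $M\subseteq\{1,\ldots,p\}$ by as small a remainder as possible.

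Pensky (2016) obtained such a result for a weighted Lasso under a compatibility condition. Abramovich, De Canditiis \& Pensky (2018), henceforth ADP, replaced that condition by positivity of the minimal $r$-sparse eigenvalue $\nu_r^2$ of the dictionary. For models of size at most $r/2$, their model selection and Q-aggregation estimators have remainders of the order
\begin{equation}\label{eq:adp}
\sigma^2\ln p\ \sum_{j\in M}\frac{\|\psi_j\|^2}{\nu_r^2}.
\end{equation}
However, a rich dictionary usually contains nearly dependent atoms, so that $\nu_r$ is very small or zero. In direct problems ($A=I$) this is known to be harmless, since the remainder $\sigma^2|M|\ln p$ is attainable for every dictionary (Foster \& George, 1994; Birg\'e \& Massart, 2001). There are also results for correlated noise that need no conditions on the dictionary (Dalalyan \& Salmon, 2012; Gendre, 2014; Caron, Dedecker \& Michel, 2021). In those, the logarithmic complexity of a model is multiplied by the {\em largest} eigenvalue of $\Sigma=(A^TA)^{-1}$, which is unbounded as the discretization of an ill-posed problem is refined.

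In this paper we determine the worst-case effect of dependence between atoms. Each atom distributes its unit energy over the eigenvalues of $\Sigma$, and $\|\psi_j\|^2$ is the mean of this distribution. We prove that $\|\psi_j\|^2/\nu_r^2$ in \eqref{eq:adp} can be replaced by the mean $v_j$ of its upper $\nu_r^2$-fraction. The number $v_j$ is at most $\|\psi_j\|^2/\nu_r^2$, is at most the largest eigenvalue of $\Sigma$, and equals one in direct problems. It can be far below both upper bounds. For example, for cubic splines with knots on a grid of size $J$ and an operator of ill-posedness one, $v_j$ is of the order $J^2$, whereas $\|\psi_j\|^2/\nu_r^2$ is of the order $J^7$. We also show that no further reduction is possible in terms of $\nu_r$ and the spectral distributions of the atoms.

Section \ref{sec:setup} fixes the notations and defines $v_j$. Oracle inequalities for model selection and for Q-aggregation are presented in Sections \ref{sec:ms} and \ref{sec:q}, and the matching lower bounds in Section \ref{sec:lower}. Section \ref{sec:example} treats the deconvolution example. The proofs are collected in the Appendix.

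\section{Setup and notations}\label{sec:setup}

We work in the discrete model of ADP,
\begin{equation}\label{eq:model}
y=Af+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),
\end{equation}
with unknown $f\in\R^m$, known $\sigma>0$ and a known $n\times m$ matrix $A$ of rank $m$. Put
$$
\Sigma=(A^TA)^{-1},\qquad z=\Sigma A^Ty=f+\sigma\xi,\qquad \xi\sim N(0,\Sigma).
$$
The dictionary is any matrix $\Phi$ with $p\ge2$ columns $\phi_j\in\R^m$ of unit Euclidean norm, and $\psi_j=A\Sigma\phi_j$. Fix an integer $r\ge2$ and let $\cM=\{M\subseteq\{1,\ldots,p\}:|M|\le r/2\}$. The choice $r=2p$ admits all models. Denote by $\nu_r^2$ and $\kappa_r^2$ the minimum and the maximum of $\|\Phi x\|^2$ over unit vectors $x$ with $\|x\|_0\le r$. We do not assume that $\nu_r>0$.

Let $H_M$ be the orthogonal projector on the span of $\{\phi_j:j\in M\}$, with $H_\emptyset=0$, and let $f_M=H_Mf$ and $\hf_M=H_Mz$. The risk of the best projection estimator is
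$$
\Roracle=\min_{M\in\cM}\left\{\|f_M-f\|^2+\sigma^2\Tr(\Sigma H_M)\right\}.
$$

Choose any numbers $d_1,\ldots,d_p\in[0,1]$ such that
\begin{equation}\label{eq:d}
\|\Phi x\|^2\ge\sum_{j=1}^pd_jx_j^2\qquad\text{whenever }\|x\|_0\le r.
\end{equation}
This places no restriction on the dictionary, since $d_j\equiv\nu_r^2$ and $d_j\equiv0$ are always admissible. Unequal $d_j$ are useful when the dictionary is a union of families of different types.

For $t\ge0$, let $P_t$ be the orthogonal projector on the span of the eigenvectors of $\Sigma$ with eigenvalues larger than $t$. Then $G_j(t)=\|P_t\phi_j\|^2$ is the tail function of a probability distribution on $(0,\infty)$, which we call the {\em spectral distribution} of $\phi_j$. Its mean is $\phi_j^T\Sigma\phi_j=\|\psi_j\|^2$. Denote the largest point of its support by $b_j$. Define the {\em effective variance} of $\phi_j$ as
\begin{equation}\label{eq:v}
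v_j=\int_0^\infty\min\left\{1,\frac{G_j(t)}{d_j}\right\}dt,
\end{equation}
where for $d_j=0$ the integrand is the indicator $I\{G_j(t)>0\}$, so that $v_j=b_j$.

Thus, $v_j$ is the mean of the upper $d_j$-fraction of the spectral distribution. In risk theory this functional is known as the conditional value-at-risk (Rockafellar \& Uryasev, 2002). Informally, the other atoms may cancel all but a fraction $d_j$ of the energy of $\phi_j$, and in the worst case the part that survives is the noisiest one. By Lemma \ref{lem:v} in the Appendix,
\begin{equation}\label{eq:vbounds}
\|\psi_j\|^2\le v_j\le b_j\qquad\text{and}\qquad v_j\le\left(\frac{\phi_j^T\Sigma^s\phi_j}{d_j}\right)^{1/s}\quad\text{for all }s\ge1\text{ if }d_j>0.
\end{equation}
The cost of an atom in \eqref{eq:adp} is the last bound with $s=1$ and $d_j=\nu_r^2$.

Finally, for arbitrary weights $\pi_1,\ldots,\pi_p\in(0,1]$ put
\begin{equation}\label{eq:W}
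W(M)=C_0\,\sigma^2\sum_{j\in M}v_j\ln(e/\pi_j),\qquad C_0=56.
\end{equation}

\section{Model selection by penalized empirical risk}\label{sec:ms}

Consider the selection rule
\begin{equation}\label{eq:mhat}
\hM=\argmin_{M\in\cM}\left\{\|z-\hf_M\|^2+\Pen(M)\right\}.
\end{equation}
In direct problems it is enough to let the penalty depend on $|M|$ (Birg\'e \& Massart, 2001). Penalties adapted to unequal variances of the coefficients in an orthonormal basis were studied by Cavalier \& Rei\ss\ (2014) and Johnstone \& Paul (2014). For dictionaries, ADP used a multiple of \eqref{eq:adp}. We use a multiple of \eqref{eq:W}.

\begin{theorem}\label{th:ms}
In the model \eqref{eq:model}, take any dictionary, any $d_j$ satisfying \eqref{eq:d} and any $\pi_j\in(0,1]$. Let $\hM$ be given by \eqref{eq:mhat} with $\Pen(M)=2W(M)/a$, where $0<a<1$.
\begin{enumerate}
\item With probability at least $1-\sum_j\pi_j$,
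$$
\|\hf_{\hM}-f\|^2\le\frac{1+a}{1-a}\ \min_{M\in\cM}\left\{\|f_M-f\|^2+2\Pen(M)\right\}.
$$
\item In expectation,
$$
E\|\hf_{\hM}-f\|^2\le\frac{1+a}{1-a}\ \min_{M\in\cM}\left\{\|f_M-f\|^2+2\Pen(M)\right\}+\frac{4C_0\sigma^2}{a(1-a)}\sum_{j=1}^p\pi_jv_j.
$$
\end{enumerate}
\end{theorem}

For $d_j=\nu_r^2$ and $\pi_j=p^{-1-\delta}$, the first part implies the high probability bound of ADP up to an absolute factor in the remainder. Their bound in expectation concerns models with $\sum_{j\in M}\|\psi_j\|^2\le\gamma^2n$. It follows in the same sense by taking $\pi_j=p^{-1-\delta}\min\{1,\gamma^2n/\|\psi_j\|^2\}$, for which $\sum_j\pi_jv_j\le\gamma^2\nu_r^{-2}np^{-\delta}$. Our numerical constants are larger than theirs and have not been optimized.

The main step of the proof is the inequality
\begin{equation}\label{eq:key}
E\|H_S\xi\|^2\le C_0\sum_{j=1}^pv_j\,q_j\ln(e/q_j),\qquad q_j=P(j\in S),
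\end{equation}
valid for every set $S$ of at most $r$ atoms chosen after observing $\xi$ (Lemma \ref{lem:key}; here and below $0\ln(e/0)=0$). If all $v_j$ were equal, one could cut the spectrum of $\Sigma$ at their common value and treat the two parts separately. In general, each atom has its own cut-off, and the upper part of one atom may cancel the lower part of another. We therefore go through the spectrum from the top, and reveal whether $j\in S$ only on reaching the level $v_j$. The effect of this information on the noise is removed by the sequential coupling of Marton (1996) and Talagrand (1996). The idea of bounding selection bias by information comes from Russo \& Zou (2020); for a multiscale version see Asadi, Abbe \& Verd\'u (2018).

ADP compared their bound with $\Roracle$ and arrived at the factor $(\kappa_r^2/\nu_r^2)\ln p$. This factor decreases as the atoms become better localized in the spectrum of $\Sigma$.

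\begin{corollary}\label{cor}
Let $\pi_j=p^{-1-\delta}$ with $\delta>0$, and let $d_j=\nu_r^2$. In each of the following cases, with probability at least $1-p^{-\delta}$,
$$
\|\hf_{\hM}-f\|^2\le C\,\Gamma\,\ln p\ \Roracle,
$$
where $C$ depends only on $a$ and $\delta$.
\begin{enumerate}
\item If $\nu_r>0$ and $\phi_j^T\Sigma^s\phi_j\le K^s\|\psi_j\|^{2s}$ for some $s\ge1$ and all $j$, then $\Gamma=K\kappa_r^2\,\nu_r^{-2/s}$.
\item If the spectral distribution of each $\phi_j$ is supported in $[b_j/K,b_j]$, then $\Gamma=K$.
\end{enumerate}
\end{corollary}

The moment condition in the first case always holds with $s=K=1$, which gives the factor of ADP. In the second case both sparse eigenvalues disappear, and one may take $r=2p$. It covers direct problems and, for mildly ill-posed convolutions, arbitrarily redundant collections of Meyer-type wavelets.

\section{Q-aggregation}\label{sec:q}

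To obtain the leading constant one, we average the projection estimators. Q-aggregation was introduced by Rigollet (2012) and Dai, Rigollet \& Zhang (2012). It was extended to affine estimators in direct problems by Dai {\em et al.} (2014) and Bellec (2018), and to inverse problems by ADP. We keep the criterion of ADP and change only its penalty.

Let $\Theta$ be the set of probability vectors indexed by $\cM$, write $\hf_\theta=\sum_{M}\theta_M\hf_M$, and let $\hte$ minimize over $\Theta$ the function
\begin{equation}\label{eq:Q}
\cQ(\theta)=\frac12\sum_{M\in\cM}\theta_M\|z-\hf_M\|^2+\frac12\|z-\hf_\theta\|^2+2\sum_{M\in\cM}\theta_MW(M).
\end{equation}
The next theorem is our main upper bound.

\begin{theorem}\label{th:q}
In the model \eqref{eq:model}, take any dictionary, any $d_j$ satisfying \eqref{eq:d} and any $\pi_j\in(0,1]$.
\begin{enumerate}
\item With probability at least $1-\sum_j\pi_j$,
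$$
\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\Big\{\|f_M-f\|^2+5C_0\sigma^2\sum_{j\in M}v_j\ln(e/\pi_j)\Big\}.
$$
\item In expectation,
$$
E\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\Big\{\|f_M-f\|^2+5C_0\sigma^2\sum_{j\in M}v_j\ln(e/\pi_j)\Big\}+3C_0\sigma^2\sum_{j=1}^p\pi_jv_j.
$$
\item If the last term of \eqref{eq:Q} is omitted, then
$$
E\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\|f_M-f\|^2+3C_0\sigma^2\cR_r,
$$
where
\begin{equation}\label{eq:R}
\cR_r=\max\Big\{\sum_{j=1}^pv_jq_j\ln(e/q_j):\ 0\le q_j\le1,\ \sum_{j=1}^pq_j\le r\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

With the weights described after Theorem \ref{th:ms}, the first two parts give the sharp inequalities of ADP, up to constants in the remainder, with $v_j$ in place of $\|\psi_j\|^2/\nu_r^2$. The weights $\pi_j=\alpha/(2j^2)$ give a bound at confidence level $1-\alpha$ in which $p$ does not appear explicitly. The estimator in the third part requires knowledge of neither $\sigma$ nor $d_j$. If all $v_j$ equal $v$ and $r\le p$, then $\cR_r=v\,r\ln(ep/r)$.

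Like the estimators of ADP, ours involve the whole of $\cM$, and we make no claim of computational efficiency.

\section{Lower bounds}\label{sec:lower}

The effective variance depends on an atom through its spectral distribution and $d_j$. We now prescribe these characteristics arbitrarily and exhibit a problem in which no estimator does essentially better than $\hf_{\hte}$.

\begin{theorem}\label{th:lower}
Let $r\ge4$. For $j=1,\ldots,J$, let $G_j$ be the tail function of any finitely supported distribution on $(0,\infty)$, let $d_j\in(0,1]$, and define $v_j$ by \eqref{eq:v}. There exist a matrix $A$ and a dictionary consisting of $J$ pairs of atoms $M_1,\ldots,M_J$ such that both atoms of $M_j$ have the spectral tail function $G_j$, inequality \eqref{eq:d} holds with the coefficient $d_j$ for both of them, and the following statements are true.
\begin{enumerate}
\item Let $\rho:\cM\to[0,\infty)$ satisfy $\rho(\emptyset)=0$, and let $0<\alpha\le1/4$. Suppose that some estimator $\tilde f$ satisfies, for every $f$,
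\begin{equation}\label{eq:rho}
P_f\Big(\|\tilde f-f\|^2\le\min_{M\in\cM}\left\{\|f_M-f\|^2+\rho(M)\right\}\Big)\ge1-\alpha.
\end{equation}
Then
\begin{equation}\label{eq:kraft}
\sum_{j=1}^J\exp\left\{-\frac{\rho(M_j)}{\sigma^2v_j}\right\}\le4\alpha.
\end{equation}
\item Let $t_j=\sup\{t:G_j(t)\ge d_j/2\}$ and $K=\max_jv_j/t_j$. Then
$$
\inf_{\tilde f}\ \sup_f\Big\{E\|\tilde f-f\|^2-\min_{M\in\cM}\|f_M-f\|^2\Big\}\ge\frac{\sigma^2\cR_r}{256\,K}.
$$
\end{enumerate}
If all $d_j$ equal $\nu^2$, this dictionary has $\nu_r^2=\nu^2$.
\end{theorem}

The first part is a converse to Theorem \ref{th:q}. Indeed, let $\alpha\le1/8$, and suppose that \eqref{eq:rho} holds with an additive remainder $\rho$ that, like \eqref{eq:adp}, charges the two atoms of a pair equally. Let $\tau_j$ be the $j$-th term of \eqref{eq:kraft}, so that $\tau_j\le1/2$. Give both atoms of $M_j$ the weight $\tau_j^4$. These weights sum to at most $\alpha$, and $\ln(e/\tau_j^4)\le6\ln(1/\tau_j)$. Theorem \ref{th:q} therefore yields, at the same confidence level, a remainder of at most $60C_0\,\rho(M)$ for every $M$.

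The second part, together with the third part of Theorem \ref{th:q}, identifies $\sigma^2\cR_r$ as the minimax excess risk whenever $K$ is bounded. This is so, for instance, if $G_j(t)\le Cd_j(t/t_j)^{-s}$ for all $t\ge t_j$, with fixed $C$ and $s>1$.

Both parts concern a least favorable dictionary and do not assert optimality for each individual one. The next section shows that the upper bound is also attained for a standard dictionary.

\section{Deconvolution with splines and sinusoids}\label{sec:example}

Identify $\R^m$, $m=2N+1$, with the real trigonometric polynomials of degree at most $N$ on $[0,1]$, equipped with the $L_2$-norm. Let $A$ multiply the Fourier coefficient at frequency $\omega$ by $(1+|\omega|)^{-\beta}$, where $\beta>0$. Let $\phi$ be a function of unit norm whose Fourier coefficients $c_\omega$ satisfy
$$
K^{-1}(1+|\omega|)^{-s}\le|c_\omega|\le K(1+|\omega|)^{-s},\qquad|\omega|\le N,
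$$
with $s>\beta+1/2$. For an integer $s$, an example is the truncated Fourier series of a constant plus the periodic Bernoulli function of order $s$. Shifts of that function generate the periodic splines of degree $s-1$.

Consider the overcomplete dictionary formed by $J\le N$ shifts $\phi(\cdot-j/J)$ and by the real trigonometric basis. Write $\omega_j\ge0$ for the frequency of a trigonometric atom. Split a model $M$ into its set $M'$ of shifts and its set $M''$ of trigonometric atoms. Let $\mathcal S(k,k',\Omega)$ be the set of linear combinations of at most $k$ shifts and at most $k'$ trigonometric atoms with frequencies not exceeding $\Omega$. Put $L=\lceil s+\beta\rceil$.

\begin{theorem}\label{th:example}
Let $L+1\le r\le\sqrt{J/2}$. Take $d_j=J^{1-2s}/(2K^2)$ and $\pi_j=J^{-1-2\beta}$ for the shifts, and $d_j=0$ and $\pi_j=(1+\omega_j)^{-2-2\beta}$ for the trigonometric atoms. The following statements hold with constants depending only on $\beta$, $s$ and $K$.
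\begin{enumerate}
\item For every $f$,
$$
E\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\Big\{\|f_M-f\|^2+C\sigma^2\Big(1+|M'|\,J^{2\beta}\ln J+\sum_{j\in M''}(1+\omega_j)^{2\beta}\ln(2+\omega_j)\Big)\Big\}.
$$
\item For all integers $k\ge L+1$, $2\le\Omega\le N$ and $1\le k'\le\sqrt\Omega$ with $k+k'\le r/2$,
$$
\inf_{\tilde f}\ \sup_{f\in\mathcal S(k,k',\Omega)}E\|\tilde f-f\|^2\asymp\sigma^2\left(kJ^{2\beta}\ln J+k'\,\Omega^{2\beta}\ln\Omega\right),
$$
and $\hf_{\hte}$ attains this rate on all these classes simultaneously.
\item $\nu_r^2\le CJ^{1-2s}$.
\end{enumerate}
\end{theorem}

By the third part, the remainder \eqref{eq:adp} is at least of the order
$$
\sigma^2J^{2s-1}\Big(|M'|+\sum_{j\in M''}(1+\omega_j)^{2\beta}\Big)\ln p.
$$
It thus loses the factor $J^{2s-1-2\beta}$ on each shift and $J^{2s-1}$ on each sinusoid. For $N=J$ and large $s$, these are arbitrarily high powers of $p$. Bounds based on the largest eigenvalue of $\Sigma$ contain the factor $N^{2\beta}$, while the bound of Theorem \ref{th:example} does not depend on $N$.

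\section*{Appendix}

We use two known results.

\medskip\noindent
{\bf (A)} (Talagrand, 1996.) Let a real random variable $X$ have a density and the distribution function $F$, and let $F_0$ be the standard normal distribution function. Then $\tilde X=F_0^{-1}(F(X))$ is standard normal, and $E(X-\tilde X)^2$ is at most twice the Kullback--Leibler divergence of the law of $X$ with respect to $N(0,1)$.

\medskip\noindent
{\bf (B)} (Birg\'e \& Massart, 2001; Verzelen, 2012.) There is an absolute constant $c>0$ such that, for $1\le k\le D$, the minimax quadratic risk of estimating $u\in\R^D$ with $\|u\|_0\le k$ from an observation distributed as $N(u,\tau^2I_D)$ is at least $c\,\tau^2k\ln(eD/k)$.

\medskip
We begin with four lemmas.

\begin{lemma}\label{lem:v}
The inequalities \eqref{eq:vbounds} hold. Moreover,
\begin{align}
v_j&\le t+d_j^{-1}\phi_j^T\Sigma P_t\phi_j&&\text{for all }t\ge0\text{ if }d_j>0,\label{eq:vup}\\
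\phi_j^T\Sigma P_t\phi_j&\le d_jv_j&&\text{for all }t\ge v_j.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Let $g$ be the integrand in \eqref{eq:v}. Integration of $G_j\le g\le I\{G_j>0\}$ gives $\|\psi_j\|^2\le v_j\le b_j$. The function $g$ is the tail function of a distribution with mean $v_j$. Hence, for $d_j>0$, Jensen's inequality gives
$$
v_j^s\le\int_0^\infty st^{s-1}g(t)\,dt\le d_j^{-1}\int_0^\infty st^{s-1}G_j(t)\,dt=d_j^{-1}\phi_j^T\Sigma^s\phi_j.
$$
Next, $\phi_j^T\Sigma P_t\phi_j=tG_j(t)+\int_t^\infty G_j$, which implies \eqref{eq:vup}. For $t>v_j$, monotonicity of $g$ gives $g(t)\le v_j/t<1$. Therefore $G_j=d_jg$ on $(v_j,\infty)$, also when $d_j=0$, and
$$
\phi_j^T\Sigma P_t\phi_j=d_j\Big(tg(t)+\int_t^\infty g\Big)\le d_jv_j.
$$
The case $t=v_j$ follows from the right continuity of $P_t$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $S\subseteq\{1,\ldots,p\}$ be a measurable function of $\xi$ with $|S|\le r$. Then \eqref{eq:key} holds.
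\end{lemma}

\begin{proof}
Put $V=\sum_jv_jq_j\ln(e/q_j)$. Write $\xi=\sum_{i=1}^m\sqrt{\lambda_i}\,\zeta_iw_i$, where $w_i$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$, and $\zeta_i$ are independent standard normal variables. For an integer $l$, the band $B_l=\{i:2^{l-1}<\lambda_i\le2^l\}$ is a set of consecutive indices. Let $\Pi_l$ be the orthogonal projector on the span of $\{w_i:i\in B_l\}$. Sums over $l$ run over the nonempty bands. Define the integers $l_j$ by $2^{l_j-1}<v_j\le2^{l_j}$, and put
$$
S_l=\{j\in S:l_j\ge l\}.
$$
Note that
\begin{equation}\label{eq:geom}
\sum_{l\le l_j}2^l\le2^{l_j+1}\le4v_j.
\end{equation}
We shall split $\xi$ into three terms and bound the projection of each.

\medskip\noindent
{\em Step 1: coupling.} For $i\in B_l$, let $\cF_i$ be the $\sigma$-field generated by $S_l$ and $\zeta_1,\ldots,\zeta_{i-1}$. Let $\cF_{m+1}$ be generated by $\xi$. Since $S_l$ determines $S_{l'}$ for $l'\ge l$, these $\sigma$-fields increase with $i$. On the event $\{S_l=T\}$, the conditional law of $\zeta_i$ given $\cF_i$ has the density
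\begin{equation}\label{eq:dens}
x\mapsto\frac{P(S_l=T\mid\zeta_1,\ldots,\zeta_{i-1},\,\zeta_i=x)}{P(S_l=T\mid\zeta_1,\ldots,\zeta_{i-1})}
\end{equation}
with respect to $N(0,1)$. Let $F_i$ be the corresponding conditional distribution function, and put $\tilde\zeta_i=F_0^{-1}(F_i(\zeta_i))$. This variable is $\cF_{i+1}$-measurable, and it is standard normal conditionally on $\cF_i$.

Let $\Ent$ denote the Shannon entropy. By (A) and \eqref{eq:dens},
$$
E(\zeta_i-\tilde\zeta_i)^2\le2\left\{\Ent(S_l\mid\zeta_1,\ldots,\zeta_{i-1})-\Ent(S_l\mid\zeta_1,\ldots,\zeta_i)\right\}.
$$
The right-hand sides telescope over $i\in B_l$. Since the entropy is subadditive and a Bernoulli variable with mean $q$ has entropy at most $q\ln(e/q)$,
$$
\sum_{i\in B_l}E(\zeta_i-\tilde\zeta_i)^2\le2\Ent(S_l)\le2\sum_{j:\,l_j\ge l}q_j\ln(e/q_j).
$$
Put $\tilde\xi_l=\sum_{i\in B_l}\sqrt{\lambda_i}\,\tilde\zeta_iw_i$ and $\eta_1=\xi-\sum_l\tilde\xi_l$. Multiplying the last inequality by $2^l$, summing over $l$ and using \eqref{eq:geom}, we get
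\begin{equation}\label{eq:eta1}
E\|\eta_1\|^2\le8V.
\end{equation}
Let $\cF^{(l)}=\cF_{\min B_l}$. By construction, $\tilde\xi_l\sim N(0,\Sigma\Pi_l)$ conditionally on $\cF^{(l)}$, while $S_l$ and all $\tilde\xi_{l'}$ with $l'>l$ are $\cF^{(l)}$-measurable.

\medskip\noindent
{\em Step 2: the revealed atoms.} Let $U_l$ be the orthogonal projector on the span of $\{\Pi_l\phi_j:j\in S_l\}$. It is $\cF^{(l)}$-measurable, its rank is at most $|S_l|$, and its range lies in that of $\Pi_l$. Hence the terms of $\eta_2=\sum_lU_l\tilde\xi_l$ are orthogonal, and by \eqref{eq:geom},
\begin{equation}\label{eq:eta2}
E\|\eta_2\|^2=\sum_lE\Tr(U_l\Sigma\Pi_l)\le\sum_l2^lE|S_l|\le4\sum_jv_jq_j\le4V.
\end{equation}

\medskip\noindent
{\em Step 3: the residual.} It remains to consider $\eta_3=\xi-\eta_1-\eta_2=\sum_l(\Pi_l-U_l)\tilde\xi_l$. For every $j$, whether or not it belongs to $S$, define
$$
Y_j=\sum_{l>l_j}\big\langle\tilde\xi_l,(\Pi_l-U_l)\phi_j\big\rangle.
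$$
If $j\in S$ and $l\le l_j$, then $j\in S_l$ and $(\Pi_l-U_l)\phi_j=0$. Thus,
\begin{equation}\label{eq:Y}
\langle\eta_3,\phi_j\rangle=Y_j\qquad\text{for all }j\in S.
\end{equation}
Conditionally on $\cF^{(l)}$, the $l$-th term of $Y_j$ is a centered normal variable with variance at most
$$
2^l\|(\Pi_l-U_l)\phi_j\|^2\le2^l\|\Pi_l\phi_j\|^2\le2\,\phi_j^T\Sigma\Pi_l\phi_j,
$$
and the terms with larger indices are $\cF^{(l)}$-measurable. These variance bounds are deterministic. By \eqref{eq:tail} with $t=2^{l_j}$, their sum over $l>l_j$ is at most $2d_jv_j$. Successive conditioning therefore gives $Ee^{xY_j}\le e^{x^2d_jv_j}$ for all real $x$.

Consequently, $Y_j=0$ almost surely if $d_j=0$. If $d_j>0$, then $P(Y_j^2/d_j>t)\le2e^{-t/(4v_j)}$, and
$$
E\big[d_j^{-1}Y_j^2\,I\{j\in S\}\big]\le\int_0^\infty\min\big\{q_j,2e^{-t/(4v_j)}\big\}\,dt=4v_jq_j\ln(2e/q_j).
$$
Every unit vector in the range of $H_S$ can be written as $\Phi x$ with $x$ supported on $S$, and then $\sum_jd_jx_j^2\le1$ by \eqref{eq:d}. From \eqref{eq:Y} and the Cauchy--Schwarz inequality,
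$$
\langle\eta_3,\Phi x\rangle^2=\Big(\sum_{j\in S}x_jY_j\Big)^2\le\sum_{j\in S:\,d_j>0}d_j^{-1}Y_j^2.
$$
Taking the supremum over such vectors and then the expectation, we obtain
\begin{equation}\label{eq:eta3}
E\|H_S\eta_3\|^2\le4\sum_jv_jq_j\ln(2e/q_j)\le4(1+\ln2)V.
\end{equation}

Finally, $\|H_S\xi\|\le\|\eta_1\|+\|\eta_2\|+\|H_S\eta_3\|$. By Minkowski's inequality and \eqref{eq:eta1}, \eqref{eq:eta2}, \eqref{eq:eta3},
\[
E\|H_S\xi\|^2\le\big(\sqrt8+2+2\sqrt{1+\ln2}\,\big)^2V\le56\,V.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:delta}
The nonnegative variable $\Delta=\max_{|S|\le r}\{\sigma^2\|H_S\xi\|^2-W(S)\}$ satisfies
$$
P(\Delta>0)\le\sum_{j=1}^p\pi_j,\qquad E\Delta\le C_0\sigma^2\sum_{j=1}^p\pi_jv_j.
$$
\end{lemma}

\begin{proof}
For $t>0$, let $Z(t)$ be the maximum of
$$
C_0^{-1}\|H_S\xi\|^2-\sum_{j\in S}v_j\ln(1/\pi_j)
$$
over all $S\subseteq\{j:v_j\le t\}$ with $|S|\le r$. The empty set shows that $Z(t)\ge0$. Apply Lemma \ref{lem:key} to a maximizer, with ties broken in a fixed order. Since $\ln(ex)\le x$,
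$$
EZ(t)\le\sum_{j:\,v_j\le t}v_jq_j\ln(e\pi_j/q_j)\le\sum_{j:\,v_j\le t}\pi_jv_j.
$$
The bound on $E\Delta$ follows from $\Delta\le C_0\sigma^2Z(\max_jv_j)$.

If $\Delta>0$, the maximum defining $\Delta$ is attained at a nonempty set $S$. Put $v^*=\max_{j\in S}v_j$. For all $t\ge v^*$ we then have $Z(t)>\sum_{j\in S}v_j\ge v^*$, so that $\int_0^\infty Z(t)\,t^{-2}dt\ge1$. By Markov's inequality,
\[
P(\Delta>0)\le\int_0^\infty EZ(t)\,\frac{dt}{t^2}\le\sum_j\pi_jv_j\int_{v_j}^\infty\frac{dt}{t^2}=\sum_j\pi_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $T:\R^D\to\R^m$ be a linear map with $\|Tu\|^2\ge c_1\|u\|^2$ and $\|ATu\|^2\le c_2\|u\|^2$ for all $u$, where $c_1,c_2>0$. For $1\le k\le D$, the minimax quadratic risk over $\{Tu:\|u\|_0\le k\}$ in the model \eqref{eq:model} is at least $c\,\sigma^2(c_1/c_2)\,k\ln(eD/k)$.
\end{lemma}

\begin{proof}
Let $X\sim N(u,\tau^2I_D)$ with $\tau^2=\sigma^2/c_2$. The matrix $\sigma^2I_n-\tau^2(AT)(AT)^T$ is nonnegative definite. Adding to $ATX$ an independent centered normal vector with this covariance produces an observation from \eqref{eq:model} with $f=Tu$. Given an estimator $\tilde f$, let $T\tilde u$ be its projection on the range of $T$. Then
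$$
E\|\tilde f-Tu\|^2\ge c_1E\|\tilde u-u\|^2\ge c_1E\|E(\tilde u\mid X)-u\|^2,
$$
and (B) applies.
\end{proof}

In the proofs of Theorems \ref{th:ms} and \ref{th:q}, the deterministic steps follow ADP and Dai, Rigollet \& Zhang (2012). They use only the following consequences of the definition of $\Delta$: for $M,M_0\in\cM$,
\begin{align}
\sigma^2\|H_{M\cup M_0}\xi\|^2&\le W(M)+W(M_0)+\Delta,\label{eq:pair}\\
\|\hf_{M_0}-f\|^2=\|f_{M_0}-f\|^2+\sigma^2\|H_{M_0}\xi\|^2&\le\|f_{M_0}-f\|^2+W(M_0)+\Delta.\label{eq:single}
\end{align}

\subsection*{Proof of Theorem \ref{th:ms}}

Fix $M_0\in\cM$. The definition of $\hM$ gives
$$
\|\hf_{\hM}-f\|^2\le\|\hf_{M_0}-f\|^2+2\sigma\langle\xi,\hf_{\hM}-\hf_{M_0}\rangle+\Pen(M_0)-\Pen(\hM).
$$
The vector $\hf_{\hM}-\hf_{M_0}$ lies in the range of $H_{\hM\cup M_0}$. Hence, by \eqref{eq:pair},
\begin{align*}
2\sigma\langle\xi,\hf_{\hM}-\hf_{M_0}\rangle
&\le\frac{2\sigma^2}a\|H_{\hM\cup M_0}\xi\|^2+\frac a2\|\hf_{\hM}-\hf_{M_0}\|^2\\
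&\le\Pen(\hM)+\Pen(M_0)+\frac{2\Delta}a+a\|\hf_{\hM}-f\|^2+a\|\hf_{M_0}-f\|^2.
\end{align*}
Together with \eqref{eq:single}, this yields
\begin{align*}
(1-a)\|\hf_{\hM}-f\|^2&\le(1+a)\|f_{M_0}-f\|^2+\Big(1+a+\frac4a\Big)W(M_0)+\Big(1+a+\frac2a\Big)\Delta\\
&\le(1+a)\left\{\|f_{M_0}-f\|^2+2\Pen(M_0)\right\}+\frac{4\Delta}a.
\end{align*}
Both statements now follow from Lemma \ref{lem:delta}. \hfill$\Box$

\subsection*{Proof of Corollary \ref{cor}}

Let $M$ be an oracle model. Removing redundant atoms, we may assume that its atoms are linearly independent. By Theorem \ref{th:ms}, it suffices to show that $\sum_{j\in M}v_j\le\Gamma\Tr(\Sigma H_M)$.

In the first case, $v_j\le K\nu_r^{-2/s}\phi_j^T\Sigma\phi_j$ by \eqref{eq:vbounds}. The claim follows because $\kappa_r^2H_M-\sum_{j\in M}\phi_j\phi_j^T$ is nonnegative definite.

In the second case, each atom of $M$ with $b_j/K>t$ lies in the ranges of both $P_t$ and $H_M$. Therefore,
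$$
\Tr(\Sigma H_M)=\int_0^\infty\Tr(P_tH_M)\,dt\ge\int_0^\infty|\{j\in M:b_j/K>t\}|\,dt=\frac1K\sum_{j\in M}b_j,
$$
and it remains to recall that $v_j\le b_j$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:q}}

Fix $M_0\in\cM$. The function $\cQ$ is the sum of $\frac12\|\hf_\theta\|^2$ and an affine function of $\theta$. The first order condition at $\hte$, in the direction of the vertex $M_0$ of $\Theta$, therefore gives
$$
\cQ(\hte)+\frac12\|\hf_{M_0}-\hf_{\hte}\|^2\le\|z-\hf_{M_0}\|^2+2W(M_0).
$$
For any vector $g$,
$$
\sum_M\hte_M\|g-\hf_M\|^2=\|g-\hf_{\hte}\|^2+\sum_M\hte_M\|\hf_{\hte}-\hf_M\|^2.
$$
Using this identity with $g=z$ and with $g=\hf_{M_0}$, we rewrite the previous inequality as
$$
\|z-\hf_{\hte}\|^2+\sum_M\hte_M\Big\{\frac12\|\hf_M-\hf_{M_0}\|^2+2W(M)\Big\}\le\|z-\hf_{M_0}\|^2+2W(M_0).
$$
Substitution of $z=f+\sigma\xi$ gives
\begin{align*}
\|\hf_{\hte}-f\|^2\le{}&\|\hf_{M_0}-f\|^2+2W(M_0)\\
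&+\sum_M\hte_M\Big\{2\sigma\langle\xi,\hf_M-\hf_{M_0}\rangle-\frac12\|\hf_M-\hf_{M_0}\|^2-2W(M)\Big\}.
\end{align*}
Each expression in braces is at most $2\sigma^2\|H_{M\cup M_0}\xi\|^2-2W(M)$, and hence at most $2W(M_0)+2\Delta$ by \eqref{eq:pair}. In view of \eqref{eq:single},
$$
\|\hf_{\hte}-f\|^2\le\|f_{M_0}-f\|^2+5W(M_0)+3\Delta.
$$
Lemma \ref{lem:delta} now gives the first two statements.

For the third one, repeat the argument with $W\equiv0$, so that $\Delta=\sigma^2\max_{|S|\le r}\|H_S\xi\|^2$. The inclusion probabilities of the maximizing set satisfy $\sum_jq_j\le r$. Lemma \ref{lem:key} then gives $E\Delta\le C_0\sigma^2\cR_r$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:lower}}

{\em Construction.} Split the distribution with the tail function $G_j$ into a sum $\mu_j+\mu_j'$ of two nonnegative measures, where $\mu_j$ is its upper part of mass $d_j/2$:
$$
\mu_j((t,\infty))=\min\{G_j(t),d_j/2\}.
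$$
Introduce a separate coordinate for each support point of each of these $2J$ measures. Let $\Sigma$ be the diagonal matrix with the support points as its entries, and let $A=\Sigma^{-1/2}$. Let $u_j$ be the vector whose entries on the coordinates of $\mu_j$ are the square roots of the corresponding masses, and whose other entries vanish. Define $u_j'$ from $\mu_j'$ in the same way. The pair $M_j$ consists of $u_j'+u_j$ and $u_j'-u_j$.

Both atoms have unit norm and the spectral tail function $G_j$. Their inner product is $1-d_j$, so their Gram matrix has the eigenvalues $d_j$ and $2-d_j$. Different pairs use disjoint coordinates. This proves \eqref{eq:d} and the claim about $\nu_r$.

The unit vector $e_j=u_j/\|u_j\|$ lies in the span of $M_j$. The smallest support point of $\mu_j$ is $t_j$. Hence,
\begin{equation}\label{eq:e}
e_j^T\Sigma e_j=\int_0^\infty\min\{1,2G_j(t)/d_j\}\,dt\ge v_j,\qquad\|Ae_j\|^2\le1/t_j.
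\end{equation}

\medskip\noindent
{\em Part 1.} We use the second moment method of signal detection (see, e.g., Baraud, 2002). Let $\mathcal E=\{\tilde f\ne0\}$. Since $\rho(\emptyset)=0$, condition \eqref{eq:rho} at $f=0$ gives $P_0(\mathcal E)\le\alpha$. Take any $x_j>\rho(M_j)/(\sigma^2v_j)$ and put
$$
f^{(j)}=\sigma\sqrt{x_j}\ \frac{\Sigma e_j}{(e_j^T\Sigma e_j)^{1/2}}.
$$
By \eqref{eq:e}, $\|H_{M_j}f^{(j)}\|^2\ge\langle f^{(j)},e_j\rangle^2\ge\sigma^2x_jv_j>\rho(M_j)$. Thus, at $f=f^{(j)}$ the minimum in \eqref{eq:rho} is smaller than $\|f^{(j)}\|^2$, and so $P_{f^{(j)}}(\mathcal E)\ge1-\alpha$.

The vectors $Af^{(j)}/\sigma$ are orthogonal and have the squared norms $x_j$. Under $P_0$, the likelihood ratios $\Lambda_j=dP_{f^{(j)}}/dP_0$ are therefore independent, with means one and variances $e^{x_j}-1$. Put $\tau=\sum_je^{-x_j}$ and $\Lambda=\tau^{-1}\sum_je^{-x_j}\Lambda_j$. Then $E_0(\Lambda-1)^2\le1/\tau$, and by the Cauchy--Schwarz inequality,
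$$
\frac12\le1-2\alpha\le E_0\big[(\Lambda-1)\,I\{\mathcal E\}\big]\le\sqrt{\alpha/\tau}.
$$
Hence $\tau\le4\alpha$. Letting each $x_j$ decrease to $\rho(M_j)/(\sigma^2v_j)$ proves \eqref{eq:kraft}.

\medskip\noindent
{\em Part 2.} We use a sparse product prior, as in Donoho \& Johnstone (1994). By concavity, \eqref{eq:R} has a maximizer that takes a common value $q_j$ on the two atoms of $M_j$. Pairs with $q_j=0$ are ignored below. With $k=\lfloor r/4\rfloor\ge1$,
$$
\cR_r=2\sum_{j=1}^Jv_jq_j\ln(e/q_j),\qquad\sum_{j=1}^Jq_j\le r/2\le4k.
$$
Put $\epsilon_j=q_j/16$ and $h_j^2=\frac12\sigma^2t_j\ln(1/\epsilon_j)$. Let $f=\sum_jX_jh_je_j$, where $X_j$ are independent Bernoulli variables with means $\epsilon_j$.

The vectors $Ae_j$ are orthogonal, so the likelihood factorizes. The posterior mean of $X_j$ is
$$
\hat X_j=\frac{\epsilon_j\Lambda_j}{1-\epsilon_j+\epsilon_j\Lambda_j},\qquad\text{where now }\Lambda_j=dP_{h_je_j}/dP_0.
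$$
By \eqref{eq:e}, $E_0\Lambda_j^2=\exp(h_j^2\|Ae_j\|^2/\sigma^2)\le\epsilon_j^{-1/2}$. Under the joint law of $f$ and $y$,
$$
E\hat X_j^2=E_0\frac{\epsilon_j^2\Lambda_j^2}{1-\epsilon_j+\epsilon_j\Lambda_j}\le\frac{\epsilon_j^{3/2}}{1-\epsilon_j}\le\frac{\epsilon_j}2.
$$
The Bayes risk is therefore $\sum_jh_j^2(\epsilon_j-E\hat X_j^2)\ge\frac12\sum_j\epsilon_jh_j^2$.

On the other hand, every union of at most $k$ pairs belongs to $\cM$. Hence
$$
\min_{M\in\cM}\|f_M-f\|^2\le\|f\|^2\,I\Big\{\sum_iX_i>k\Big\}=\sum_jh_j^2X_j\,I\Big\{\sum_{i\ne j}X_i\ge k\Big\}.
$$
Since $\sum_i\epsilon_i\le k/4$, independence and Markov's inequality show that the prior mean of the right-hand side is at most $\frac14\sum_j\epsilon_jh_j^2$. The prior mean of the excess risk of any estimator is thus at least
$$
\frac14\sum_j\epsilon_jh_j^2=\frac{\sigma^2}{128}\sum_jt_jq_j\ln(16/q_j)\ge\frac{\sigma^2\cR_r}{256\,K},
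$$
as required. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:example}}

For $x\in\R^J$, put $g_x=\sum_jx_j\phi(\cdot-j/J)$ and $\check x(\omega)=\sum_jx_je^{-2\pi\mathrm{i}j\omega/J}$. The Fourier coefficients of $g_x$ are $c_\omega\check x(\omega)$. The function $\check x$ is $J$-periodic, and $\sum_{\omega=0}^{J-1}|\check x(\omega)|^2=J\|x\|^2$.

\medskip\noindent
{\em Part 1.} We first verify \eqref{eq:d}. Let $g$ be a combination of at most $r$ atoms, and let $x$ be its vector of coefficients on the shifts. Then $|\check x(\omega)|^2\le r\|x\|^2$ for all $\omega$. The trigonometric atoms of $g$ affect at most $r$ of the frequencies $0,\ldots,J-1$. Summing over the remaining ones,
$$
\|g\|^2\ge K^{-2}J^{-2s}(J-r^2)\|x\|^2\ge\frac{J^{1-2s}}{2K^2}\,\|x\|^2,
$$
which is \eqref{eq:d}.

A trigonometric atom is an eigenvector of $\Sigma$, so it has $v_j=(1+\omega_j)^{2\beta}$. For a shift, \eqref{eq:vup} with $t=(1+J)^{2\beta}$ and the condition $s>\beta+1/2$ give
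$$
v_j\le(1+J)^{2\beta}+CJ^{2s-1}\sum_{\omega>J}(1+\omega)^{2\beta-2s}\le C'J^{2\beta}.
$$
Hence $\sum_j\pi_jv_j$ is bounded by a constant, and the claim follows from the second part of Theorem \ref{th:q}.

\medskip\noindent
{\em Parts 2 and 3.} Take $D=\lfloor J/(L+1)\rfloor$ disjoint blocks of $L+1$ consecutive shifts. For $u\in\R^D$, let $x=x(u)$ have the entries $u_i(-1)^h\binom Lh$, $h=0,\ldots,L$, on the $i$-th block and zeros outside the blocks. Put $Tu=g_{x(u)}$. Since $\|x\|\ge\|u\|$, summation over $0\le\omega<J$ gives
\begin{equation}\label{eq:Tlow}
\|Tu\|^2\ge K^{-2}J^{1-2s}\|u\|^2.
\end{equation}
Further, $\check x(\omega)=(1-e^{-2\pi\mathrm{i}\omega/J})^L\,\check x^0(\omega)$, where $x^0$ has the entry $u_i$ at the first position of the $i$-th block and zeros elsewhere. Let $\gamma\in\{s,s+\beta\}$, so that $1/2<\gamma\le L$. Considering $|\omega|\le J$ and $|\omega|>J$ separately, we see that
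$$
(1+|\omega|)^{-2\gamma}\,|1-e^{-2\pi\mathrm{i}\omega/J}|^{2L}\le C(J+|\omega|)^{-2\gamma}.
$$
The sum of the right-hand side over any residue class modulo $J$ is at most $C'J^{-2\gamma}$. Since $\sum_{\omega=0}^{J-1}|\check x^0(\omega)|^2=J\|u\|^2$, it follows that
\begin{equation}\label{eq:Tup}
\|Tu\|^2\le CJ^{1-2s}\|u\|^2,\qquad\|ATu\|^2\le CJ^{1-2s-2\beta}\|u\|^2.
\end{equation}
The first of these inequalities, for $u$ with a single nonzero entry, proves Part 3.

If $\|u\|_0\le\lfloor k/(L+1)\rfloor$, then $Tu\in\mathcal S(k,k',\Omega)$. Since $L+1\le k\le\sqrt J/2$, Lemma \ref{lem:reduction} with \eqref{eq:Tlow} and \eqref{eq:Tup} bounds the minimax risk from below by a constant times $\sigma^2kJ^{2\beta}\ln J$.

There are at least $\Omega$ trigonometric atoms with frequencies in $(\Omega/2,\Omega]$. They are orthonormal, and $\|Ag\|^2\le(\Omega/2)^{-2\beta}\|g\|^2$ on their span. Since $k'\le\sqrt\Omega$, Lemma \ref{lem:reduction} bounds the minimax risk from below by a constant times $\sigma^2k'\Omega^{2\beta}\ln\Omega$ as well.

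The average of the two bounds is the lower bound in Part 2. The upper bound follows from Part 1. \hfill$\Box$

\end{document}
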